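# Distributional Optimal Design under Attrition and the Ruzsa–Szemerédi Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruan, Yang and Zhou showed that a sample policy tailored to the context distribution can have confidence widths about $\sqrt d$ times smaller than the G-optimal design applied set by set. This saving is what makes their batched linear bandit algorithm optimal. We determine how much of it survives when an unknown $\varepsilon$ fraction of a known population drops out after the policy is fixed. With $K$ arms and $k=\min\{K,d\}$, the best worst-case G-deviation is $\sqrt{d(1+\varepsilon k)}$, up to a factor $k^{o(1)}$. Thus an attrition rate of one percent cancels the whole polynomial saving, and we derive a matching loss in regret. The subpolynomial slack is real: for constant $\varepsilon$ and $K\ge d$, the answer is at least $d\,e^{-O(\sqrt{\ln d})}$ and yet $o(d)$. The lower bound uses Ruzsa–Szemerédi graphs. The upper bound rests on an extension of the $(6,3)$-theorem to noncommuting positive definite matrices.

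## 1 Introduction

An experiment that cannot adapt must be planned from a forecast of who will take part. The protocol of a clinical trial, for example, is written for a patient population, but the data come from the patients who stay, and the conclusions concern those patients. A useful design should tolerate a small difference between the two groups. We ask:

> *How accurately must the context distribution be known for a distributional optimal design to keep its advantage?*

**Distributional Optimal Design.** A sample policy $\pi$ receives a random set $X\sim\mathcal D$ of at most $K$ vectors in $\mathbb R^d$ and plays one of them. Its information matrix $\mathbb I_{\mathcal D}(\pi)$ is the second moment of the played vector. Ruan, Yang and Zhou [RYZ21] measure its quality by the *deviation*
$$\mathbb E_{X\sim\mathcal D}\max_{x\in X}\sqrt{x^\top\mathbb I_{\mathcal D}(\pi)^{-1}x},$$
which governs the expected length of the longest confidence interval.

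Write $k=\min\{K,d\}$. The policy $\pi^{\mathsf G}$ that applies the G-optimal design to each set needs no knowledge of $\mathcal D$ and has deviation at most $\sqrt{dk}$. A policy tailored to $\mathcal D$ achieves about $\sqrt d$. With such policies, [RYZ21] obtain minimax-optimal regret in $O(\log\log T)$ batches.

**Attrition.** We let the designer know a forecast $\mathcal D$ exactly. After $\pi$ is fixed, an adversary removes at most an $\varepsilon$ fraction of the population. The policy is then run and evaluated on the remaining distribution $\mathcal D'\le\mathcal D/(1-\varepsilon)$. No new context set appears, and none becomes much more likely. For small $\varepsilon$, the distribution $\mathcal D'$ is close to $\mathcal D$ in total variation, KL and $\chi^2$ divergence, so a lower bound for attrition also applies to those uncertainty models.

**Ruzsa–Szemerédi Graphs.** Consider tripartite graphs with $n$ vertices per part in which every edge lies in exactly one triangle. Let $\delta(n)n^2$ be the largest possible number of triangles. Ruzsa and Szemerédi [RS78] proved that $\delta(n)\to0$, a statement known as the $(6,3)$-theorem. Using Behrend's progression-free sets [Beh46], they also proved
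$$\delta(n)\ge e^{-O(\sqrt{\ln n})}.\tag{1}$$
The best upper bound known to us is $2^{-\Omega(\log^*n)}$ [Fox11].

### 1.1 Our Contributions

Let $\rho(d,K,\varepsilon)$ be the smallest deviation that can be guaranteed under attrition $\varepsilon$, for the worst forecast (Definition 1).

**(C1)** (Informal statement of Theorem 4.) We have
$$\rho(d,K,\varepsilon)\ge\sqrt{\varepsilon dk}\;e^{-O(\sqrt{\ln k})}.$$
This holds even if the designer receives a list of at most $k/3$ candidates for $\mathcal D'$. For constant $\varepsilon$, no policy improves on the guarantee of $\pi^{\mathsf G}$ by a power of $k$.

**(C2)** (Informal statement of Theorem 1.) We have
$$\rho(d,K,\varepsilon)\le O\big(\sqrt d+\sqrt{\varepsilon dk}\,\log(2/\varepsilon)\big).$$
With (C1) and the elementary bound $\rho\ge\sqrt d$, this gives $\rho=\sqrt{d(1+\varepsilon k)}\cdot k^{\pm o(1)}$ for all parameters. The attrition rate that a design can absorb at constant cost is therefore $k^{-1\pm o(1)}$.

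**(C3)** (Informal statement of Theorems 2 and 3.) For every fixed $\varepsilon<1$ and every $K$, we have $\rho(d,K,\varepsilon)=o(d)$. So the subpolynomial factor in (C1) cannot be replaced by a constant. The proof establishes a matrix form of the $(6,3)$-theorem.

**(C4)** (Informal statement of Theorem 5 and Corollary 1.) Consider linear bandits with $M$ batches and a long horizon. A forecast that is exact up to constant attrition improves the regret by at most $k^{o(1)}$ and logarithmic factors, compared with having no forecast. Moreover, even without attrition, no design chosen before the rewards are seen suits all the distributions that arm elimination can produce.

**Table 1.** The best guaranteed deviation when $K\ge d$.

| Knowledge of the distribution | Upper bound | Lower bound |
|---|---|---|
| Exact (Lemma 2) | $\sqrt d$ | $\sqrt d$ |
| Up to attrition $\varepsilon$ | $O(\sqrt d+\sqrt\varepsilon\,d\log(2/\varepsilon))$, by (C2) | $\max\{\sqrt d,\sqrt\varepsilon\,d\,e^{-O(\sqrt{\ln d})}\}$, by (C1) |
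| Up to constant attrition | $O(d/(\log^*d)^{1/36})$, by (C3) | $d\,e^{-O(\sqrt{\ln d})}$, by (C1) |
| None (Lemma 2) | $d$ | $\Omega(d)$ |

**Comparison of (C4) and [ZJZ21].** Zhang, Ji and Zhou determined the $M$-batch regret for an unknown context distribution, up to logarithms. With two batches and a long horizon it is $\widetilde\Theta((dkT^2)^{1/3})$. With a known distribution, exploring by an optimal design and then committing gives $\widetilde O((dT^2)^{1/3})$. Their lower bound gives the learner no forecast. We show that the same rate, up to $k^{o(1)}$, is forced on a learner whose forecast is exact except for one percent attrition.

**The Remaining Gap.** We do not determine the subpolynomial factor. Theorem 4 shows that
$$\delta(n)\le 9\,\big(\rho(3n,3n,\tfrac12)/3n\big)^{2/3}\qquad(n\ge2).$$
Hence (C3) implies the $(6,3)$-theorem, and an upper bound of even $d/\log\log d$ would far surpass [Fox11]. Our upper bounds are existence results, with no claim about running time.

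### 1.2 Additional Related Works

Zanette et al. [ZDLB21] and Zhang et al. [ZJZ21] learn designs from sampled contexts, assuming that the samples and the deployment share one law. Hanna et al. [HYF23] reduce stochastic contexts to a fixed action set. Yu and Oh [YO26] avoid designs by letting the policy react to the contexts within a batch. Our lower bounds concern policies that stay fixed within a batch, as in [RYZ21]. For a fixed set of experiments, robustness to missing observations is a classical topic [HA76, ISW02].

The idea of hiding which induced matching of a Ruzsa–Szemerédi graph will matter comes from lower bounds for property testing [FLN+02] and streaming matching [GKK12]. We are not aware of an earlier use in experiment design. Our proof of Theorem 3 follows the outline of the regularity proof of the $(6,3)$-theorem [RS78, Sze78]. The new part is the treatment of matrices that have no common eigenbasis.

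## 2 Technical Overview

### 2.1 Designs under Attrition

**Small Attrition.** If no context set has large leverage, removing a little mass damages only a few directions. A $\pi^{\mathsf G}$ component covers those directions at a cost proportional to their number. We therefore cap the leverages and treat the sets that exceed the cap recursively. Using $\pi^{\mathsf G}$ as a fallback is an idea of [RYZ21], and leverage capping appears in [CLM+15, ZJZ21].

**Constant Attrition.** By minimax duality, the attrition scenario may be taken to be random. The retention probabilities then form a weighted bipartite graph between context sets and scenarios. We attach an enclosing ellipsoid to each context set and an inverse information matrix to each scenario. Deviation $\Omega(d)$ would force the product of the two matrices to have an eigenvalue of order $d$ on many edges.

To rule this out, we take a regular partition of the graph. The classical proof would now discard, in each cell, the coordinates that occur there rarely. We have no coordinates. Instead, a log-determinant minimization splits each matrix into a *core*, dominated by one matrix common to the cell, and a remainder of small effective rank. On dense regular pairs, Grothendieck's inequality bounds the interaction of the cores independently of $d$.

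### 2.2 The Lower Bound

Against a designer with no forecast, one can hide a valuable arm among $k-1$ decoys (Lemma 2). The distributions in that example barely overlap, so no single forecast dominates them. We need scenarios that share many context sets and still disagree about which arm of a shared set is valuable.

The cube gives a first example. Index both coordinates and context sets by $\{0,1\}^K$, and let the set $b$ contain the basis vectors of the $K$ neighbors of $b$. Scenario $i$ retains the sets with $b_i=0$. In that scenario, $b$ is the only retained set containing the coordinate obtained by flipping bit $i$ of $b$. For a typical $i$, a policy plays this arm with probability $O(1/K)$. This forces deviation $\Omega(\sqrt{dK})$, but only for $K=\log d$.

In general we need three properties. A context set and a scenario should determine one valuable coordinate. A valuable coordinate should have only one source in its scenario. Different scenarios should value different arms of the same set. These say that every edge of a tripartite graph lies in one triangle, and (1) supplies nearly dense graphs of this kind. A large dummy population then makes the removed mass small.

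## 3 Preliminaries

**Notations.** We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_B=\sqrt{x^\top Bx}$. A tower of twos of height $\lceil h\rceil$ is $\mathrm{tow}(h)$, and $\log^*$ is the iterated logarithm. Throughout, $d\ge2$ and $k=\min\{K,d\}$.

**Designs.** A context set is a nonempty set of at most $K$ vectors of norm at most $1$ in $\mathbb R^d$. All distributions of context sets have finite support. A policy $\pi$ assigns to each $X$ a distribution $\pi(X)$ on $X$. Put $\mathbb I_X(\pi)=\mathbb E_{x\sim\pi(X)}xx^\top$ and $\mathbb I_{\mathcal D}(\pi)=\mathbb E_{X\sim\mathcal D}\mathbb I_X(\pi)$. For $\lambda>0$, the $\lambda$-deviation of [RYZ21] is
$$\widetilde{\mathbb V}^{(\lambda)}_{\mathcal D}(\pi)=\mathbb E_{X\sim\mathcal D}\max_{x\in X}\|x\|_{(\lambda I+\mathbb I_{\mathcal D}(\pi))^{-1}}.$$
We write $\widetilde{\mathbb V}_{\mathcal D}(\pi)$ for its supremum over $\lambda>0$.

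**Definition 1** (Attrition). For $\varepsilon\in(0,1)$, let $\mathcal S_\varepsilon(\mathcal D)$ be the set of distributions $\mathcal D'$ with $\mathcal D'(X)\le\mathcal D(X)/(1-\varepsilon)$ for all $X$. Define
$$\rho(d,K,\varepsilon)=\sup_{\mathcal D}\ \inf_\pi\ \sup_{\mathcal D'\in\mathcal S_\varepsilon(\mathcal D)}\widetilde{\mathbb V}_{\mathcal D'}(\pi).$$

For a retention function $w:\operatorname{supp}\mathcal D\to[0,1]$, let
$$S_\lambda(\pi,w)=\lambda I+\mathbb E[w(X)\mathbb I_X(\pi)],\qquad F_\lambda(\pi,w)=\mathbb E\Big[w(X)\max_{x\in X}\|x\|_{S_\lambda(\pi,w)^{-1}}\Big],$$
where $X\sim\mathcal D$. Each $\mathcal D'\in\mathcal S_\varepsilon(\mathcal D)$ corresponds to $w=(1-\varepsilon)\mathcal D'/\mathcal D$, which has mean $1-\varepsilon$ and satisfies
$$\widetilde{\mathbb V}^{(\lambda)}_{\mathcal D'}(\pi)=(1-\varepsilon)^{-1/2}F_{(1-\varepsilon)\lambda}(\pi,w).\tag{2}$$

To prove an upper bound that does not involve $\lambda$, we may let the policy depend on $\lambda$. Indeed, the policies on $\operatorname{supp}\mathcal D$ that meet the bound at $\lambda$ form a compact set that shrinks as $\lambda$ decreases. If all these sets are nonempty, they share a member.

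**The G-Optimal Policy.** The theorem of Kiefer and Wolfowitz [KW60], applied in the span of each $X$, gives a policy $\pi^{\mathsf G}$ whose matrices $G_X=\mathbb I_X(\pi^{\mathsf G})$ satisfy
$$xx^\top\preceq kG_X\quad\text{for all }x\in X.\tag{3}$$

**Lemma 1.** *Suppose $\pi$ follows $\pi^{\mathsf G}$ with probability at least $1/2$, and let $S=S_\lambda(\pi,w)$. For every $B\succeq0$ and every family $\mathcal R$ of context sets,*
$$\mathbb E\Big[w(X)\mathbf 1[X\in\mathcal R]\max_{x\in X}\|x\|_B\Big]\le\sqrt{2k\Pr[\mathcal R]\operatorname{Tr}(BS)}.$$

*Proof.* By (3), $\max_x\|x\|_B^2\le k\operatorname{Tr}(BG_X)$. Also $\mathbb E[wG_X]\preceq2S$. Apply Cauchy–Schwarz. ∎

The next lemma records the two endpoints, for which we claim no novelty. Item (a) is the usual equivalence-theorem argument; [RYZ21] prove $O(\sqrt{d\log d})$ and announce that the logarithm can be removed. The example in (b) uses frequent and rare arms, as in [ZJZ21].

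**Lemma 2.**

*(a) Every $\mathcal D$ admits a policy with $\widetilde{\mathbb V}_{\mathcal D}(\pi)\le\sqrt d$, and this is tight.*

*(b) Every $\mathcal D$ has $\widetilde{\mathbb V}_{\mathcal D}(\pi^{\mathsf G})\le\sqrt{dk}$. For even $d\le K$, every policy has deviation at least $d/2$ on some $\mathcal D$.*

*Proof.* For (a), choose $\pi$ to maximize $\ln\det S$, where $S=\lambda I+\mathbb I_{\mathcal D}(\pi)$. By first-order optimality, $\pi(X)$ is supported on maximizers of $x^\top S^{-1}x$. Hence $\mathbb E\max_xx^\top S^{-1}x=\operatorname{Tr}(S^{-1}\mathbb I_{\mathcal D}(\pi))\le d$, and Jensen's inequality gives the bound. The uniform distribution on the singletons $\{e_i\}$ shows tightness.

The upper bound in (b) follows from (3) and the same trace computation. For the lower bound, take a uniformly random $H\subset[d]$ of size $d/2$. Let $\mathcal D_H$ draw a uniform $a\notin H$ and output $X=\{e_i:i\in H\cup\{a\}\}$. If $p$ is the probability that $\pi(X)$ plays $e_a$, then coordinate $a$ receives information $2p/d$. Given $X$, the index $a$ is uniform among $d/2+1$ choices, so $\mathbb Ep\le2/d$. The average deviation is thus at least $\mathbb E\sqrt{d/(2p)}\ge d/2$. ∎

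**Batched Linear Bandits.** In each of $T$ steps, a context set is drawn independently from $\mathcal D'$. Playing $x$ yields $x^\top\theta$ plus independent $N(0,1)$ noise, where $\|\theta\|\le1$. An $M$-batch learner fixes a deterministic grid $0=t_0<t_1<\dots<t_M=T$. Throughout batch $i$ it uses one policy, chosen from the first $t_{i-1}$ steps and its internal randomness. Regret is the expected total loss against the best arm of each set.

## 4 Designs That Tolerate Small Attrition

**Theorem 1.** *For every $\mathcal D$ and $\varepsilon\in(0,1)$, there is a policy $\pi$ such that every $\mathcal D'\in\mathcal S_\varepsilon(\mathcal D)$ satisfies*
$$\widetilde{\mathbb V}_{\mathcal D'}(\pi)\le O\big(\sqrt d+\sqrt{\varepsilon dk}\,\log(2/\varepsilon)\big).$$

*Proof.* For $\varepsilon>1/2$, use $\pi^{\mathsf G}$. Otherwise fix $\lambda>0$ and let $J=\lceil\log(1/\varepsilon)\rceil$.

**Step I: Building the Layers.** We construct families $\operatorname{supp}\mathcal D=\mathcal R_1\supseteq\dots\supseteq\mathcal R_{J+1}$ with $\Pr[\mathcal R_j]\le2^{1-j}$. Given $\mathcal R_j$, put $\tau_j=2^jd$. For $\lambda I\preceq\Sigma\preceq(\lambda+1)I$, define
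$$\ell_\Sigma(X)=\max_{x\in X}x^\top\Sigma^{-1}x,\qquad u_\Sigma(X)=\mathbf 1[X\in\mathcal R_j]\,\frac{\tau_j}{\max\{\tau_j,\ell_\Sigma(X)\}}.$$
Map $\Sigma$ to the set of matrices $\lambda I+\mathbb E[u_\Sigma\mathbb I_X(\pi)]$, where $\pi$ ranges over the policies supported on maximizers of $x^\top\Sigma^{-1}x$. This correspondence maps a compact convex set into itself, has a closed graph, and has nonempty convex values. Kakutani's theorem gives a fixed point $\Sigma_j$, with associated $\pi_j,u_j,\ell_j$:
$$\Sigma_j=\lambda I+\mathbb E[u_j\mathbb I_X(\pi_j)].$$
Multiplying by $\Sigma_j^{-1}$ and taking traces gives $\mathbb E[u_j\ell_j]\le d$. Let $\mathcal R_{j+1}=\{X\in\mathcal R_j:\ell_j(X)>\tau_j\}$. On this family $u_j\ell_j=\tau_j$, so $\Pr[\mathcal R_{j+1}]\le2^{-j}$.

Our policy $\pi$ follows $\pi_j$ with probability $\alpha_j=1/(4j^2)$ for $j\le J$. It follows $\pi^{\mathsf G}$ with the remaining probability, which exceeds $1/2$.

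**Step II: Counting the Damaged Directions.** Fix $w$ with mean $1-\varepsilon$. Let $S=S_\lambda(\pi,w)$ and $\Delta_j=\mathbb E[(1-w)u_j\mathbb I_X(\pi_j)]$. Then
$$S\succeq\alpha_j(\Sigma_j-\Delta_j),\qquad\operatorname{Tr}(\Sigma_j^{-1}\Delta_j)=\mathbb E[(1-w)u_j\ell_j]\le\varepsilon\tau_j.$$
Choose a basis $v_1,\dots,v_d$ that is orthonormal for $\Sigma_j$ and orthogonal for $S$. With $s_i=v_i^\top Sv_i$, we have $\Sigma_j^{-1}=\sum_iv_iv_i^\top$ and $S^{-1}=\sum_iv_iv_i^\top/s_i$.

If $s_i<\alpha_j/2$, then $v_i^\top\Delta_jv_i>1/2$. So there are at most $2\varepsilon\tau_j$ such indices. Let $B_j$ be the sum of $v_iv_i^\top/s_i$ over them. Then
$$S^{-1}\preceq(2/\alpha_j)\Sigma_j^{-1}+B_j,\qquad\operatorname{Tr}(B_jS)\le2\varepsilon\tau_j.\tag{4}$$

**Step III: Summing over the Layers.** On $\mathcal R_j\setminus\mathcal R_{j+1}$ we have $\ell_j\le\tau_j$. By (4) and Lemma 1, this layer contributes to $F_\lambda(\pi,w)$ at most
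$$2^{1-j}\sqrt{2\tau_j/\alpha_j}+\sqrt{2k\cdot2^{1-j}\cdot2\varepsilon\tau_j}=j\,2^{-j/2}\sqrt{32d}+\sqrt{8\varepsilon dk}.$$
By Lemma 1 with $B=S^{-1}$, the family $\mathcal R_{J+1}$ contributes at most $\sqrt{2\varepsilon dk}$. Summing and using (2) proves the theorem. ∎

## 5 Beating the G-Optimal Design under Constant Attrition

**Theorem 2.** *For every $\mathcal D$ there is a policy $\pi$ such that, for all $\varepsilon\in(0,1)$ and all $\mathcal D'\in\mathcal S_\varepsilon(\mathcal D)$,*
$$\widetilde{\mathbb V}_{\mathcal D'}(\pi)\le O\left(\frac{d}{\sqrt{1-\varepsilon}\,(\log^*d)^{1/36}}\right).$$

The main tool is the following inequality, proved in Section 5.2.

**Theorem 3** (Matrix $(6,3)$-theorem). *Let $i$ and $j$ be independent random indices with finite ranges, and let $w(i,j)\in[0,1]$. Let $U_i,W_j$ be positive definite $d\times d$ matrices such that*
$$\mathbb E_i[w(i,j)U_i]\preceq W_j^{-1}\ \text{ for all }j,\qquad\mathbb E_j[w(i,j)W_j]\preceq U_i^{-1}\ \text{ for all }i.\tag{5}$$
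*Put $s(i,j)=\|W_j^{1/2}U_i^{1/2}\|$. Then $\mathbb E[ws]\le\eta\sqrt d$, where $\eta=C(\log^*d)^{-1/18}$ and $C$ is an absolute constant.*

Since $s^2\le\operatorname{Tr}(W_jU_i)$, either half of (5) gives
$$\mathbb E[ws^2]\le d,\tag{6}$$
and hence $\mathbb E[ws]\le\sqrt d$. The content of the theorem is that both halves together force a saving.

*Proof of Theorem 2.* Fix $\lambda>0$. By (2), it suffices to find $\pi$ with $F_\lambda(\pi,w)\le4\sqrt\eta\,d$ for all retention functions $w$.

**Step I: Passing to a Random Scenario.** For $x\ne0$, the quantity $(x^\top S^{-1}x)^{-1}=\min\{v^\top Sv:v^\top x=1\}$ is concave in $S$. So $\|x\|_{S^{-1}}$ is convex in $S$, and $F_\lambda(\cdot,w)$ is convex and continuous on the compact convex set of policies. The minimax theorem [Fan53] gives
$$\min_\pi\sup_wF_\lambda(\pi,w)=\sup_\nu\min_\pi\mathbb E_{w\sim\nu}F_\lambda(\pi,w),$$
where $\nu$ ranges over finitely supported distributions. Fix $\nu$, and write its random element as $w_j$.

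**Step II: Choosing the Policy.** Among the policies $\pi=\frac12\pi^{\mathsf G}+\frac12\pi'$, maximize $\mathbb E_j\ln\det S_\lambda(\pi,w_j)$. This is a compound D-optimality criterion in the sense of [Läu74]. At a maximizer, put
$$W_j=S_\lambda(\pi,w_j)^{-1},\qquad A_X=\mathbb E_j[w_j(X)W_j],\qquad a_X=\max_{x\in X}x^\top A_Xx.$$
The derivative of the objective in the probability that $\pi'(X)$ plays $x$ is $\frac12\mathcal D(X)\,x^\top A_Xx$. So $\pi'(X)$ is supported on vectors that attain $a_X$. Consequently,
$$\mathbb Ea_X=\mathbb E_j\operatorname{Tr}\big(W_j\,\mathbb E_X[w_j(X)\mathbb I_X(\pi')]\big)\le2d.$$

**Step III: Applying Theorem 3.** Define
$$U_X=\big(2(G_X+\lambda I)^{-1}+A_X\big)^{-1}.$$
We have $U_X\preceq\frac12(G_X+\lambda I)$, and so $\mathbb E_X[w_j(X)U_X]\preceq W_j^{-1}$. We also have $A_X\preceq U_X^{-1}$. Thus (5) holds with $i=X$ and $w(X,j)=w_j(X)$.

By (3), each $x\in X$ satisfies $x^\top U_X^{-1}x\le b_X$, where $b_X=2d+a_X$. Hence $\|x\|_{W_j}\le\sqrt{b_X}\,s(X,j)$. By Theorem 3, the sets with $b_X\le d/\eta$ contribute at most $\sqrt{d/\eta}\cdot\eta\sqrt d=\sqrt\eta\,d$ to $\mathbb E_jF_\lambda(\pi,w_j)$.

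The other sets have probability at most $4\eta$, because $\mathbb Eb_X\le4d$. By Lemma 1 they contribute at most $\sqrt{8\eta}\,d$. The total is less than $4\sqrt\eta\,d$. ∎

### 5.1 Extracting the Cores

The core of [RYZ21] discards whole context sets. The following lemma instead trims directions within each matrix, and it loses no factor depending on $\lambda$ or on condition numbers. Its proof is in the spirit of radial isotropic scaling [For02].

**Lemma 3.** *Let $U_i$ be a random positive definite $d\times d$ matrix with finite range, and let $\gamma\in(0,1)$. There are positive definite matrices $Y$ and $U_i^\circ$ such that*

*(a) $U_i^\circ\preceq U_i$ and $U_i^\circ\preceq Y$ for all $i$;*

*(b) $\mathbb E\,U_i^\circ=\gamma Y$;*

*(c) $\mathbb E\operatorname{Tr}\big(U_i^{-1}(U_i-U_i^\circ)\big)=\gamma d$.*

*Proof.* For $Y\succ0$, consider
$$\phi(Y)=\mathbb E\ln\det(Y+U_i)-(1-\gamma)\ln\det Y.$$
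Choose $\mu>0$ with $U_i\succeq\mu I$ for all $i$. Then $\phi(Y)$ is at least the sum of $\ln(y+\mu)-(1-\gamma)\ln y$ over the eigenvalues $y$ of $Y$. Each term is bounded below and tends to infinity as $y\to0$ or $y\to\infty$. So $\phi$ has a minimizer $Y\succ0$, and stationarity gives $\mathbb E(Y+U_i)^{-1}=(1-\gamma)Y^{-1}$.

Set
$$U_i^\circ=(U_i^{-1}+Y^{-1})^{-1}=Y-Y(Y+U_i)^{-1}Y.$$
The first expression gives (a), and the second gives (b). Finally, $I-U_i^{-1}U_i^\circ=Y^{-1}U_i^\circ$, so (c) follows from (b). ∎

### 5.2 Proof of Theorem 3

Fix $\gamma\in(0,1)$ and let $\xi=\gamma^3/16$.

**Step I: Partitioning.** Apply the regularity lemma (Lemma 6) to $w$ with parameter $\xi$. It partitions each index range into at most $L\le\mathrm{tow}(C_0\gamma^{-9})$ cells, for an absolute constant $C_0$. Call a rectangle $P\times Q$ of cells *good* if it is $\xi$-regular, the conditional mean of $w$ on it is at least $\gamma$, and $\Pr[P]\ge\gamma/L$. Then
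$$\mathbb E\big[w\,\mathbf 1[\text{not good}]\big]\le\xi+\gamma+\gamma\le3\gamma.\tag{7}$$

Apply Lemma 3 within each cell, under the conditional distribution. This gives $Y_P$ and cores $U_i^\circ$ for $i\in P$. Likewise it gives $Z_Q$ and cores $W_j^\circ$ for $j\in Q$.

**Step II: Bounding the Cores on a Good Rectangle.** Fix a good $P\times Q$, and abbreviate $Y=Y_P$ and $Z=Z_Q$. All expectations in this step are conditional on the rectangle. We show that
$$t:=\|Z^{1/2}Y^{1/2}\|\le2\sqrt L/\gamma^3.\tag{8}$$

Take unit vectors $u_0,v_0$ with $u_0^\top Z^{1/2}Y^{1/2}v_0=t$. Put $u=Z^{-1/2}u_0$, $v=Y^{-1/2}v_0$ and
$$h(i,j)=u^\top W_j^\circ U_i^\circ v.$$
Independence and Lemma 3(b) give $\mathbb Eh=\gamma^2u^\top ZYv=\gamma^2t$. Moreover,
$$h(i,j)=\Big\langle(Z^{-1/2}W_j^\circ Z^{-1/2})u_0,\ \ Z^{1/2}Y^{1/2}(Y^{-1/2}U_i^\circ Y^{-1/2})v_0\Big\rangle.$$
By Lemma 3(a), these two vectors have norms at most $1$ and $t$. Lemma 7 therefore yields
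$$\mathbb E[wh]\ge\gamma\cdot\gamma^2t-8\xi t=\gamma^3t/2.\tag{9}$$

For a bound in the other direction, fix $j\in Q$ and let $z=W_j^\circ u$. By Lemma 3(a),
$$z^\top W_j^{-1}z\le z^\top(W_j^\circ)^{-1}z=u^\top W_j^\circ u\le1.$$
Conditioning the first half of (5) on $P$ costs a factor $1/\Pr[P]$. So Cauchy–Schwarz gives
$$\mathbb E_i[w\,z^\top U_i^\circ v]\le\sqrt{\mathbb E_i[w\,z^\top U_iz]}\ \sqrt{\mathbb E_i[v^\top U_i^\circ v]}\le\sqrt{\frac{z^\top W_j^{-1}z}{\Pr[P]}}\,\sqrt\gamma\le\sqrt L.$$
Averaging over $j$ and comparing with (9) proves (8).

**Step III: Bounding the Remainders.** For $U,W\succeq0$, the number $\lambda_{\max}(UW)=\lambda_{\max}(W^{1/2}UW^{1/2})$ is symmetric in $U$ and $W$. It is monotone and subadditive in each argument, and it is at most $\operatorname{Tr}(UW)$. Hence, for $(i,j)\in P\times Q$,
$$s(i,j)^2\le\lambda_{\max}(Y_PZ_Q)+\operatorname{Tr}\big(W_j(U_i-U_i^\circ)\big)+\operatorname{Tr}\big(U_i(W_j-W_j^\circ)\big).$$
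Expectations are now unconditional. The second half of (5) and Lemma 3(c) give
$$\mathbb E\big[w\operatorname{Tr}(W_j(U_i-U_i^\circ))\big]\le\mathbb E\operatorname{Tr}\big(U_i^{-1}(U_i-U_i^\circ)\big)=\gamma d.$$
The other trace term is handled symmetrically. With (8), we obtain
$$\mathbb E\big[ws^2\,\mathbf 1[\text{good}]\big]\le4L/\gamma^6+2\gamma d.\tag{10}$$

**Step IV: Combining the Bounds.** Apply Cauchy–Schwarz, using (10) on the good rectangles and (6)–(7) on the rest:
$$\mathbb E[ws]\le2\sqrt L/\gamma^3+\sqrt{2\gamma d}+\sqrt{3\gamma d}.$$
For large $d$, take $\gamma=(2C_0/\log^*d)^{1/9}$. Then $L\le\log d$, and the right side is $O(\sqrt{\gamma d})$. For bounded $d$, the theorem follows from (6) by enlarging $C$. ∎

## 6 Lower Bounds under Attrition

In this section $k\ge4$, $n=\lfloor k/3\rfloor$ and $\delta=\delta(n)$. By (1), $\delta\ge e^{-O(\sqrt{\ln k})}$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, there are a forecast $\mathcal D$ and $n$ distributions $\mathcal D_c\in\mathcal S_\varepsilon(\mathcal D)$ with the following property. For every policy $\pi$, some $c$ satisfies*
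$$\widetilde{\mathbb V}^{(\lambda)}_{\mathcal D_c}(\pi)\ge\tfrac1{19}\sqrt{\delta^3\varepsilon dk}\qquad\text{for all }0<\lambda\le\frac{\varepsilon}{dk}.$$

The same instances give a regret lower bound, valid for every method of estimating $\theta$.

**Theorem 5.** *Let $\varepsilon\le1/2$, $M\ge2$ and $T\ge d^5/\varepsilon^2$. Put $\beta=2^{1-M}$ and $\kappa=\max\{1,\delta^3\varepsilon k\}$. For every $M$-batch learner that knows $\mathcal D$ and the list $(\mathcal D_c)$, there are $c$ and $\theta$ such that its regret under $\mathcal D_c$ is at least*
$$\tfrac1{200}\big(T\,d^{1-\beta}\kappa^\beta\big)^{1/(2-\beta)}.$$

Theorem 1 of [ZJZ21] achieves regret $\widetilde O\big((Td^{1-\beta}k^\beta)^{1/(2-\beta)}\big)$ with no forecast. For constant $\varepsilon$ we have $\kappa=k^{1-o(1)}$, so the two bounds nearly coincide. The loss fades as $M$ grows, which is consistent with the $O(\log\log T)$-batch theorem of [RYZ21].

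### 6.1 Lower Bound for the Deviation

**The Graph.** Take a tripartite graph with parts $A,B,C$ of size $n$ and with $\delta n^2$ triangles, in which every edge lies in exactly one triangle. Write $\sim$ for adjacency. The three parts will index coordinates, context sets and scenarios, respectively.

Let $r=\lfloor(d-1)/(2n)\rfloor\ge1$ and $m=rn$. Then
$$2m+1\le d,\qquad2n+2\le K,\qquad m\ge d/6,\qquad mn\ge dk/30.$$
Choose distinct standard basis vectors $e_0$, $e_{j,a}$ and $f_{j,b}$, for $j\in[r]$, $a\in A$ and $b\in B$.

**The Instances.** The forecast $\mathcal D$ draws one of the following labeled sets.

- Each of the $m$ *main sets* $X_{j,b}=\{0\}\cup\{\pm e_{j,a}:a\sim b\}$ has probability $\varepsilon/m$.
- Each of the $m$ sets $\{\pm f_{j,b}\}$ has probability $(1-\varepsilon)/(2m)$.
- The set $\{\pm e_0\}$ has probability $(1-\varepsilon)/2$.

For $c\in C$, obtain $\mathcal D_c$ by removing the main sets with $b\not\sim c$ and renormalizing. At most $\varepsilon$ mass is removed, so $\mathcal D_c\in\mathcal S_\varepsilon(\mathcal D)$. Each retained main set has the same probability $q_c$, where
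$$\varepsilon/m\le q_c\le\varepsilon/((1-\varepsilon)m).$$

**Starved Coordinates.** Fix a policy $\pi$. Let $\pi_j(a\mid b)$ be the probability that it plays one of $\pm e_{j,a}$ on $X_{j,b}$. Call $(j,a,b)$ *starved for $c$* if $abc$ is a triangle and $\pi_j(a\mid b)\le2/(\delta n)$.

**Lemma 4.** *Some $c\in C$ has at least $\delta m/2$ starved triples. For each such triple $(j,a,b)$:*

*(a) $X_{j,b}$ is the only set retained by $\mathcal D_c$ that contains $\pm e_{j,a}$;*

*(b) $X_{j,b}$ does not contain the coordinate of any other triple starved for $c$.*

*Proof.* There are $\delta mn$ pairs consisting of an index $j$ and a triangle $abc$. Each edge $ab$ lies in one triangle, so the sum of $\pi_j(a\mid b)$ over these pairs is at most $m$. By Markov's inequality, at least half of the pairs have $\pi_j(a\mid b)\le2/(\delta n)$. Averaging over the $n$ choices of $c$ gives the count.

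Item (a) holds because the edge $ac$ lies in only one triangle. Item (b) then holds because the edge $bc$ lies in only one triangle. ∎

*Proof of Theorem 4.* Take $c$ from Lemma 4. The matrix $\mathbb I_{\mathcal D_c}(\pi)$ is diagonal. By item (a), its entry at a starved coordinate is at most $2q_c/(\delta n)$. Also $\lambda\le\varepsilon/(mn)\le q_c/(\delta n)$. The main sets of distinct starved triples are distinct, so
$$\widetilde{\mathbb V}^{(\lambda)}_{\mathcal D_c}(\pi)\ge\frac{\delta m}2\cdot q_c\cdot\sqrt{\frac{\delta n}{3q_c}}\ge\sqrt{\frac{\delta^3\varepsilon mn}{12}}\ge\sqrt{\frac{\delta^3\varepsilon dk}{360}}.\tag{11}$$
Since $360<19^2$, the theorem follows. ∎

**Attrition Caused by Elimination.** The algorithm of [RYZ21] learns a new design after every round of arm elimination. The next corollary shows that one design computed from the context distribution cannot replace these. Let $\mathcal D^{\theta,\omega}$ be the law of the surviving set $\{x\in X:x^\top\theta\ge\max_{x'\in X}x'^\top\theta-\omega\}$ for $X\sim\mathcal D$.

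**Corollary 1.** *There is a distribution $\mathcal D_*$ such that, for every policy $\pi$, some $\theta$ with $\|\theta\|\le1$ satisfies $\widetilde{\mathbb V}_{\mathcal D_*^{\theta,\omega}}(\pi)\ge\frac1{19}\sqrt{\delta^3dk}$ for all $0\le\omega<d^{-1/2}$.*

*Proof.* Let $\mathcal D_*$ be uniform on the $m$ sets $X_{j,b}\cup\{f_{j,b}\}$. Take $c$ from Lemma 4. Set $f_{j,b}^\top\theta=-d^{-1/2}$ if $b\sim c$, and $f_{j,b}^\top\theta=d^{-1/2}$ otherwise. Set all other coordinates of $\theta$ to zero. The surviving set is $X_{j,b}$ in the first case and $\{f_{j,b}\}$ in the second. So (11) applies with $1/m$ in place of $q_c$ and $1$ in place of $\varepsilon$. ∎

### 6.2 Proof of Theorem 5

We use a standard coordinatewise testing argument.

**Lemma 5.** *Let the contexts follow $\mathcal D_c$, and let $\mathcal H$ be a set of standard basis vectors. Suppose that the following hold.*

- *For each $e\in\mathcal H$, some context set of probability at least $p$ contains $\pm e$ and no other member of $\mathcal H$.*
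- *Under every $\theta$, each pair $\pm e$ with $e\in\mathcal H$ is played at most $h$ times in expectation during the first $t_i$ steps, where $h\ge d$.*

*Then the regret is at least $t_{i+1}|\mathcal H|p/(8\sqrt h)$ for some $\theta$ with $\|\theta\|\le1$.*

*Proof.* Let $\Delta=1/(2\sqrt h)$ and $\theta=\Delta\sum_{e\in\mathcal H}\sigma_ee$, with independent uniform signs $\sigma_e$. Then $\|\theta\|\le1$. Flipping one sign changes the law of the first $t_i$ steps by at most $2\Delta^2h=1/2$ in KL divergence. By Pinsker's inequality, it changes the law by at most $1/2$ in total variation.

Every policy used up to time $t_{i+1}$ depends only on those steps and on internal randomness. On the context set of $e$, it therefore plays the best arm $\sigma_ee$ with average probability at most $3/4$. Every other arm of that set loses at least $\Delta$. The average regret per step is thus at least $|\mathcal H|p\Delta/4$. ∎

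**Thresholds for the Grid.** Define $y$ by $y^{2-\beta}=T\kappa^\beta/d$, so that the claimed bound equals $dy/200$. Set
$$\tau_1=dy,\qquad\tau_2=dy\sqrt{\frac{\tau_1}{\kappa d}},\qquad\tau_{i+1}=dy\sqrt{\frac{\tau_i}d}\quad(i\ge2).$$
By induction, $\tau_i=d\,y^{2-2^{1-i}}\kappa^{-2^{1-i}}$ for $i\ge2$. In particular, $\tau_M=T$. We have $y\ge\sqrt{T/d}\ge d^2/\varepsilon\ge\kappa$, and hence $\tau_i\ge\tau_1\ge d^3/\varepsilon$ for all $i$.

Let $\pi$ be the learner's first policy, averaged over its internal randomness, and take $c$ from Lemma 4. Suppose that the regret under $\mathcal D_c$ is less than $dy/200$ for every $\theta$. We show that $t_i<\tau_i$ for all $i$, which contradicts $t_M=T$.

**The First Batch.** The set $\{\pm e_0\}$ has probability at least $1/4$. Averaged over $\theta=\pm e_0$, the first batch has regret at least $t_1/4$. So $t_1<\tau_1$.

**The General Step.** Suppose $t_i<\tau_i$. Apply Lemma 5 to the vectors $f_{j,b}$. Here $|\mathcal H|p\ge1/4$. Each set $\{\pm f_{j,b}\}$ has probability at most $1/(2m)\le3/d$, so we may take $h=3\tau_i/d\ge d$. The regret is then at least $t_{i+1}\sqrt{d/\tau_i}/56$, which forces $t_{i+1}<dy\sqrt{\tau_i/d}$. This completes the induction step for $i\ge2$, and also for $i=1$ when $\kappa=1$.

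**The Second Batch When $\kappa>1$.** Apply Lemma 5 with $i=1$ to the starved coordinates. Lemma 4(b) gives the first hypothesis, with $|\mathcal H|p\ge\delta\varepsilon/2$. By Lemma 4(a) and $q_c\le2\varepsilon/m$, we may take
$$h=\frac{4\varepsilon\tau_1}{\delta mn}\ge d.$$
The regret is then at least
$$\frac{t_2}{32}\sqrt{\frac{\delta^3\varepsilon mn}{\tau_1}}\ge\frac{t_2}{176}\sqrt{\frac{\kappa d}{\tau_1}}.$$
This forces $t_2<\tau_2$ and finishes the proof. ∎

## References

[AN06] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.*, 1946.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[Fan53] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.

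[FLN+02] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[Fox11] J. Fox. A new proof of the graph removal lemma. *Ann. of Math.*, 2011.

[GKK12] A. Goel, M. Kapralov and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.

[HA76] A. Herzberg and D. Andrews. Some considerations in the optimal design of experiments in non-optimal situations. *J. R. Stat. Soc. B*, 1976.

[HYF23] O. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023. arXiv:2211.05632.

[ISW02] L. Imhof, D. Song and W. K. Wong. Optimal design of experiments with possibly failing trials. *Statist. Sinica*, 2002.

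[KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[Läu74] E. Läuter. Experimental design in a class of models. *Math. Operationsforsch. Statist.*, 1974.

[RS78] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[RYZ21] Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*, 2021. arXiv:2007.01980.

[Sze78] E. Szemerédi. Regular partitions of graphs. *Colloq. Internat. CNRS* 260, 1978.

[YO26] S. Yu and M.-h. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. *ICML*, 2026. arXiv:2606.00984.

[ZDLB21] A. Zanette, K. Dong, J. Lee and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021. arXiv:2107.09912.

[ZJZ21] Z. Zhang, X. Ji and Y. Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057, 2021.

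## Appendix A Technical Lemmas

Let $i,j$ be independent random indices with finite ranges, and let $w(i,j)\in[0,1]$. A rectangle $P\times Q$, on which $w$ has conditional mean $p$, is *$\xi$-regular* if
$$\big|\mathbb E\big[(w-p)\mathbf 1_{P'\times Q'}\,\big|\,P\times Q\big]\big|\le\xi\qquad\text{for all }P'\subseteq P,\ Q'\subseteq Q.$$

**Lemma 6** (Weighted form of Szemerédi's regularity lemma [Sze78]). *For $\xi\in(0,1)$, each of the two ranges can be partitioned into at most $\mathrm{tow}(O(\xi^{-3}))$ cells so that the rectangles of cells that are not $\xi$-regular have total probability at most $\xi$.*

*Proof.* Define the energy of a pair of partitions as the mean square of the conditional expectation of $w$ given the rectangle. It lies in $[0,1]$, and refinement never decreases it on any rectangle. Start from the trivial partitions.

While the conclusion fails, choose a violating $P'\times Q'$ in each irregular rectangle, and refine by all these sets. By Cauchy–Schwarz, the conditional energy on each irregular rectangle rises by more than $\xi^2$. So the total energy rises by more than $\xi^3$. Each round turns $L$ cells per side into at most $L2^L$, and there are at most $\xi^{-3}$ rounds. ∎

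**Lemma 7.** *Let $P\times Q$ be $\xi$-regular with conditional mean $p$. For vectors $f_i,g_j$ of norm at most $1$ in any Euclidean space,*
$$\big|\mathbb E\big[(w-p)\langle f_i,g_j\rangle\,\big|\,P\times Q\big]\big|\le8\xi.$$

*Proof.* If the $f_i$ and $g_j$ are signs, splitting by their values gives four subrectangles and the bound $4\xi$. Grothendieck's inequality (see [AN06]) states that the maximum of a real bilinear form over vectors of norm at most $1$ is at most $K_G$ times its maximum over signs, where $K_G<2$. ∎
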